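# Tight Bounds on the Information Revealed by Set Theoretic Beliefs in Prediction Markets

Claude

*Autonomous unpublished manuscript*

We study how much can be learned from a trader who maximizes his worst case profit. The possible expectations of $d$ securities are partitioned into $m$ full-dimensional convex cells. One cell is drawn uniformly, and the trader knows only that the true expectation lies in it. His trade moves the price into that cell, but usually onto its boundary, so the price need not identify the cell. For every fixed $d$, we show that on the worst partition the best market extracts $\Theta(\log^{(\lceil d/2\rceil)} m)$ of the $\log m$ available bits, where $\log^{(j)}$ is the $j$-fold iterated logarithm. When the number of securities is unrestricted, the answer is $\Theta(\log\log^* m)$ bits.

The guarantees are achieved by cost function based market makers tailored to the partition. The matching impossibility results hold for every such market maker with a strictly convex conjugate, and for every scoring rule with a fixed tie-breaking order.

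## 1. INTRODUCTION

An expert may know the answer to a question about a probability distribution, such as which event is most likely, without knowing the distribution. [Devanur et al. n.d.] model this knowledge as a convex *belief set*. They show that a trader who maximizes his worst case profit moves the market to the Bregman projection of the current price onto that set.

They propose this model as an alternative to the multiple-choice scoring rules of [Lambert and Shoham 2009]. There a question is a partition of the space of distributions, and it can be elicited exactly when the partition is a weighted Voronoi diagram. The projection theorem needs only convex cells, which suggests that markets can handle a larger class of questions.

However, a projection usually lies on the boundary of a cell, and many cells can share that point. We ask how much information is lost in this way when the designer may choose the market after seeing the question. We consider one trader whose cell is uniformly distributed among $m$ full-dimensional cells. We measure the entropy of his report, which is either the closing price or the contract he selects. Our results are as follows.

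— For each fixed number $d$ of securities, there are questions on which no market or scoring rule extracts more than $O(\log^{(\lceil d/2\rceil)}m)$ bits (Theorem 3.2). Markets are assumed to have strictly convex conjugates, and ties in scoring rules are broken by a fixed order. In a complete market with four outcomes the bound is $O(\log\log m)$. With six outcomes it is $O(\log\log\log m)$.

— This is tight for every $d$. On every question, some market extracts $(\frac12-o(1))\log^{(\lceil d/2\rceil)}m$ bits (Theorem 4.2).

— With $4\log^*m+2$ securities, the information can fall to $O(\log\log^*m)$ bits (Theorem 3.2). This too is tight. In any dimension, some market extracts $\frac12\log\log^*m-O(1)$ bits (Theorem 5.1).

— The fixed-dimension impossibility result also holds for weighted Voronoi diagrams, if the trader's cell is uniform on a chosen set of $m$ of the diagram's cells (Proposition 3.5).

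By Fano's inequality, a report of entropy $h$ identifies the cell with probability at most $(h+1)/\log m$. With three or more securities, this probability therefore tends to zero on our questions, whichever mechanism is used. A trader with a point belief in the interior of the cell would reveal the cell exactly.

### Other related work

The projection theorem builds on the robust Bayes duality of [Grünwald and Dawid 2004]. [Chambers 2008] also studies worst case agents facing proper scoring rules. The published version of the work of Devanur et al. [2015] concerns budget constraints, which play no role here.

Impossibility results for strictly proper scoring of sets of distributions go back to [Seidenfeld et al. 2012]. The closest work is [Bailie and Derr 2025], who give necessary conditions and sufficient conditions for a property of a belief set to be elicitable from a worst case agent. These results concern exact elicitation and allow belief sets to overlap. We bound the amount of information obtainable from mutually exclusive answers, and we know of no earlier bounds on this quantity. [Singh et al. 2025] obtain truthful elicitation by randomizing the rule through which the forecaster resolves ambiguity, which is outside our model.

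[Grelier et al. 2021] study the VC-dimension of the relation "a half-space contains a convex set". We use the same relation in decision lists [Rivest 1987]. Joins, the moment curve, and extreme vertices in a generic direction are standard tools of polytope theory [Ziegler 1995].

## 2. PRELIMINARIES

Logarithms and the entropy $H$ are in base 2. The number $\log^*m$ is the least $t$ with $\log^{(t)}m\le1$.

Let $\Omega$ be a finite set of outcomes and $\phi:\Omega\to\mathbb R^d$ the payoffs of the securities. We assume that $\mathcal M=\operatorname{conv}\phi(\Omega)$ has dimension $d$. A complete market on $d+1$ outcomes corresponds to a simplex.

A *family* $\mathcal K$ is a finite set of full-dimensional convex polytopes, called *cells*, with disjoint interiors. A *question* is a family whose union is $\mathcal M$. Taking the cells to be closed is harmless, since closure does not change a worst case payoff. The trader is given a uniformly random $K\in\mathcal K$, and considers possible every distribution with $\mathbb E[\phi]\in K$.

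A *market* consists of a differentiable convex cost function $C$ and an initial state $q$. We assume that the conjugate $C^*$ is finite, continuous and strictly convex on $\mathcal M$, as it is for the quadratic and logarithmic market makers. Following [Devanur et al. n.d., Theorem 5.1], the closing price is the Bregman projection
$$\operatorname*{argmin}_{x\in K}D(q,x),\qquad D(q,x)=C(q)+C^*(x)-q\cdot x .$$

Every strictly convex $f:\mathbb R^d\to\mathbb R$ gives a market, with $C(q)=\max_{x\in\mathcal M}(q\cdot x-f(x))$ and initial state $0$ [Abernethy et al. 2011]. Its closing price is $\nu_f(K)=\operatorname{argmin}_Kf$. Thus some market extracts
$$I(\mathcal K):=\max_fH(\nu_f(K))$$
bits.

A *scoring rule* is any menu of contracts $s:\Omega\to\mathbb R$. The trader selects a contract with the largest worst case expected payoff. We assume that this choice exists for every cell, with ties resolved by one fixed priority order. Some such convention is needed, since otherwise a constant payment would elicit everything.

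Both kinds of mechanism reduce to the same geometric object. A *list* is a finite sequence of affine functions on $\mathbb R^d$, ending with the zero function. The *label* $\ell(X)$ of a set $X$ is the position of the first function that is nonnegative on all of $X$. Note that $X\subseteq X'$ implies $\ell(X)\le\ell(X')$. Define
$$J(\mathcal K):=\max_{\text{lists}}H(\ell(K)).$$

LEMMA 2.1. *For a family $\mathcal K$ in $\mathcal M$, the report in any market or scoring rule has entropy at most $J(\mathcal K)$.*

PROOF. We associate with each cell a continuous convex function $g_K$ on $\mathcal M$. For a market it is $D(q,\cdot)$. For a scoring rule it is $g_K(x)=\min\{\mathbb E[s_K]:\mathbb E[\phi]=x\}$, where $s_K$ is the contract selected by $K$. Put $v_K=\min_Kg_K$.

There is an affine $h_K$, nonnegative on $K$, such that $g_K\ge v_K$ on $\mathcal M\cap\{h_K\ge0\}$. If $Z=\{x\in\mathcal M:g_K(x)<v_K\}$ is empty, take $h_K=0$. Otherwise take a nonconstant $h_K$ that is nonnegative on $K$ and nonpositive on $Z$. It cannot vanish at a point of $Z$, because a short step from that point toward the interior of $K$ would stay in $Z$ and make $h_K$ positive.

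List the functions $h_K$ by decreasing $v_K$. For a scoring rule, break ties by the priority of $s_K$. Suppose that $h_{K'}$ is the first function that is nonnegative on $K$. Then $K'$ comes no later than $K$, and
$$\min_Kg_{K'}\ge v_{K'}\ge v_K .$$
In both kinds of mechanism the left side is at most $v_K$, so equality holds.

For a scoring rule, $s_{K'}$ is then optimal for $K$ and has at least the priority of $s_K$, so $s_K=s_{K'}$. For a market, both closing prices minimize $D(q,\cdot)$ on $\mathcal M\cap\{h_{K'}\ge0\}$, so they coincide. In either case the label determines the report. $\square$

*Example 2.2.* Ask for the ranking of three outcomes by probability. The six cells form a Voronoi diagram and meet at the uniform distribution. The first function of a list that is nonnegative at that point is nonnegative on at least two whole cells. Those cells receive the same label, so every mechanism confuses at least two rankings.

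## 3. QUESTIONS THAT REVEAL LITTLE

### 3.1. Screens

We will place cells inside thin simplices, with all cells of a simplex sharing one of its faces. If that face and the whole simplex have the same label, then so do all the cells between them.

A $(k,\varepsilon,s)$-*screen* in $\mathbb R^d$ consists of distinct sites $c_1,\dots,c_k$, a $d$-simplex $P_i$ in the closed Voronoi region of each $c_i$, and a face $S_i$ of $P_i$ with $s$ vertices. We call $S_i$ the *spine*, and say that a list *exposes* $P_i$ if $\ell(P_i)>\ell(S_i)$. We require that every list expose at most $\varepsilon k$ simplices. Translating or shrinking a screen preserves this property.

Let $e_d(m)$ be the least number such that every $d$-dimensional polytope has, for each $1\le m'\le m$, a question with exactly $m'$ cells and $J\le e_d(m)$. Parallel slices show that $e_d(m)\le\log m$.

LEMMA 3.1. *If $\mathbb R^d$ has a $(k,\varepsilon,s)$-screen with $1\le s<d$, then*
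$$e_d(m)\le\log((d+2)k)+\tfrac54\,\varepsilon\,e_{d-s}(m).$$

PROOF. If $m'<(d+2)k$, use slices. Otherwise place the screen in the interior of $\mathcal M$ and divide $\mathcal M$ into the Voronoi regions. Cut the $i$th region along the $d+1$ facet hyperplanes of $P_i$ in turn, each time setting aside the part that does not contain $P_i$. This partitions $\mathcal M$ into the $k$ simplices and at most $(d+1)k$ other full-dimensional convex pieces. Make each of the other pieces a cell, and call it a *filler*.

At least $k$ cells remain to be created. Allot them to the simplices as evenly as possible. Each simplex receives at least one, and at most $m'/k+1\le\frac54m'/k$.

The face $Y_i$ of $P_i$ opposite $S_i$ has dimension $d-s$. Choose a question on $Y_i$ with the allotted number of cells and $J\le e_{d-s}(m)$. As $K'$ ranges over its cells, the sets $\operatorname{conv}(S_i\cup K')$ partition $P_i$. These are the remaining cells.

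Fix a list. Naming the filler or simplex that contains $K$ takes at most $\log((d+2)k)$ bits. Given a filler or an unexposed simplex, the label is determined. The exposed simplices have total probability at most $\frac54\varepsilon$.

Within $P_i$, a function that is negative somewhere on $S_i$ never supplies a label. Delete these functions and restrict the rest to the affine hull of $Y_i$. The label of $K'$ in the new list determines that of $\operatorname{conv}(S_i\cup K')$ in the old one. The conditional entropy is therefore at most $e_{d-s}(m)$. $\square$

### 3.2. Main result

THEOREM 3.2 (HARD QUESTIONS). *Let $\mathcal M$ be any $d$-dimensional polytope.*

(a) *For fixed $d$ and all large $m$, there is a question with $m$ cells and $J=O_d(\log^{(\lceil d/2\rceil)}m)$.*

(b) *For all large $m$, if $d=4\log^*m+2$, there is a question with $m$ cells and $J=O(\log\log^*m)$.*

PROOF. We use two screens, constructed in the next subsection. The *needle screen* has $s=2$, any $0<\varepsilon\le\frac12$, and $\log k=O(d^4\log(d/\varepsilon))$. The *star screen* has $s=1$, $\varepsilon=\frac58$ and $k=8d$.

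Apply Lemma 3.1 to the needle screen with $\varepsilon=1/(e_{d-2}(m)+2)$. For an absolute constant $c$ and all $d\ge3$,
$$e_d(m)\le c\,d^5\log(e_{d-2}(m)+2).\tag{1}$$
Since $e_1(m),e_2(m)\le\log m$, part (a) follows by induction.

For (b), let $t=\log^*m$, $d_0=2t+1$ and $\kappa=\max(8,cd_0^5)$. Put $y_i=e_{2i+1}(m)/\kappa^2$. For $i<t$, Eq. (1) gives
$$y_{i+1}\le\frac{\log(\kappa^2y_i+2)}{\kappa}.$$
The right side is at most $1$ when $y_i\le2$, and at most $\log y_i$ when $y_i\ge2$. Since $y_0\le m$, we get $y_t\le1$, that is, $e_{d_0}(m)\le\kappa^2$.

Now apply Lemma 3.1 to the star screen in each of the dimensions $d_0+1,\dots,2d_0$. Each step multiplies the bound by $25/32$ and adds $O(\log d_0)$. Hence
$$e_{2d_0}(m)\le O(\log d_0)+(25/32)^{d_0}\kappa^2=O(\log d_0).\qquad\square$$

### 3.3. Needle Lemma

For an integer $r\ge d$ and $j=1,\dots,r$, let $u_j$ be the unit vector along $(1,j,\dots,j^{d-1})$. Put $\theta=r^{-2d^2}$. Then
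$$\text{every unit vector }w\text{ has }|w\cdot u_j|<\theta\text{ for at most }d-1\text{ indices }j.\tag{2}$$
Indeed, by Vandermonde's formula, a matrix whose rows are $d$ of the $u_j$ has determinant at least $r^{-d^2}$ in absolute value. Its singular values are at most $\sqrt d$, so the smallest is at least $r^{-d^2}d^{-(d-1)/2}$. One of its rows therefore has $|w\cdot u_j|\ge r^{-d^2}d^{-d/2}\ge\theta$.

The idea of the next proof is that exposing a thin needle takes a hyperplane that nearly contains it. Exposing many needles near one point takes two hyperplanes at a definite angle. A single list can do this at only a small fraction of the points of a large grid.

LEMMA 3.3 (NEEDLE LEMMA). *For $d\ge3$ and $0<\varepsilon\le\frac12$, there is a $(k,\varepsilon,2)$-screen with $\log k=O(d^4\log(d/\varepsilon))$. Each simplex lies in the interior of its Voronoi region.*

PROOF. Take $r=\lceil2d/\varepsilon\rceil$ and $\delta=1/12$. Let $L$ be an integer chosen below. For each $x\in\{1,\dots,L\}^d$ and $j\le r$, use the site $x+2\delta u_j$ and the spine $[x+\delta u_j,\,x+3\delta u_j]$. Thus $k=rL^d$.

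Each spine lies in the interior of its Voronoi region. Among the sites at $x$, the nearest is the one in the direction of the spine, at distance at most $\delta$. All other sites are at distance at least $1-5\delta$.

Complete each spine to a $d$-simplex by adding $d-1$ vertices in the interior of that region, within $\delta\theta/2$ of the site. The simplex lies within $3\delta$ of $x$.

Fix a list, and scale its nonconstant functions to have unit gradients. Suppose that the simplex $(x,j)$ is exposed, and let $g$ be the function that labels its spine. Then $g$ is nonnegative on the spine and negative at an added vertex. So $g$ is nonconstant, and its value at the site is below $\delta\theta/2$. Nonnegativity at the ends of the spine shows that its gradient $w$ satisfies
$$|w\cdot u_j|<\theta/2,\qquad g(x)\ge-\delta.\tag{3}$$

Call $x$ *crowded* if at least $d$ of its simplices are exposed. Choose one of them, with function $g$ and gradient $w$. By Eq. (2), another has a direction $u$ with $|w\cdot u|\ge\theta$. Let $g'$ and $w'$ be its function and gradient. By Eq. (3), $\|w-w'\|>\theta/2$, so
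$$w\cdot(w-w')=-w'\cdot(w-w')>\theta^2/8 .$$
Put $\lambda=8(1+\sqrt d)/\theta^2$ and round $\lambda(w-w')$ to a nearest integer vector $z(x)$. Its coordinates are at most $R=\lceil2\lambda\rceil$ in absolute value, and
$$w\cdot z(x)\ge1,\qquad w'\cdot z(x)\le-1.\tag{4}$$
Let $\tau(x)$ be the later of the positions of $g$ and $g'$ in the list.

Consider another crowded point $\tilde x$ with $\tau(\tilde x)\ge\tau(x)$. Some exposed simplex at $\tilde x$ has spine label $\tau(\tilde x)$, so its own label exceeds $\tau(x)$. Both $g$ and $g'$ are therefore negative somewhere on it, which gives $g(\tilde x),g'(\tilde x)<3\delta$. By Eq. (3),
$$w\cdot(\tilde x-x)<4\delta<1,\qquad w'\cdot(\tilde x-x)<4\delta<1 .$$
By Eq. (4), $\tilde x-x$ is neither a positive nor a negative integer multiple of $z(x)$.

Consequently, for each $z\ne0$, each class of the grid modulo $\mathbb Zz$ contains at most one crowded point with $z(x)=z$. Every class contains a point $y$ with $y-z$ outside the grid, so there are at most $dRL^{d-1}$ classes. The number of crowded points is thus at most $(2R+1)^ddRL^{d-1}$.

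Take $L=\lceil2dR(2R+1)^d/\varepsilon\rceil$. Then at most $\varepsilon L^d/2$ points are crowded, and at most $\varepsilon rL^d/2+dL^d\le\varepsilon k$ simplices are exposed. Finally, $\log R=O(d^2\log r)$, so $\log k=O(d^4\log r)$. $\square$

LEMMA 3.4 (STAR LEMMA). *For $d\ge2$, there is an $(8d,\frac58,1)$-screen.*

PROOF. Take $r=4d$ and the sites $\pm u_j$. Each simplex has the origin as its spine. Its other $d$ vertices lie in its Voronoi region, within $\theta$ of its site.

Let $g$ be the first function in a list with $g(0)\ge0$. If $g$ is constant, nothing is exposed. Otherwise scale it to have unit gradient $w$. By Eq. (2), at least $3d$ sites $c$ satisfy $w\cdot c\ge\theta$. The function $g$ is nonnegative on their simplices, so at most $5d$ simplices are exposed. $\square$

### 3.4. Voronoi questions

The questions above need not be weighted Voronoi diagrams. The same loss occurs in such diagrams if the prior is supported on some of the cells.

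PROPOSITION 3.5. *For fixed $d$, any $\mathcal M$ and all large $m$, some weighted Voronoi diagram has $m$ cells that lie in $\mathcal M$ and form a family with $J=O_d(\log^{(\lceil d/2\rceil)}m)$.*

PROOF. The cells of a weighted Voronoi diagram are the full-dimensional affine pieces of a maximum of finitely many affine functions, and conversely [Aurenhammer 1987]. Repeat the construction for Theorem 3.2(a), but omit the fillers and allot all cells to the simplices. The entropy estimates are unchanged. We show by induction that the resulting cells are pieces of such a maximum.

For slices, use the sum of the absolute values of the affine functions that define the cuts and the facets of the polytope.

For the recursive step, take the maximum given by induction on the affine hull of $Y_i$. Extend each of its affine functions to $\mathbb R^d$ by making it vanish on $S_i$. To the extended maximum add the absolute values of the barycentric coordinates of $P_i$. Every cell $\operatorname{conv}(S_i\cup K')$ is a piece of the resulting convex function $\psi_i$. Now put
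$$\psi(x)=\max_i\big(2c_i\cdot x-\|c_i\|^2+\gamma\psi_i(x)\big).$$
Since $P_i$ is interior to its Voronoi region, for small $\gamma>0$ the $i$th term is largest on a neighborhood of $P_i$. Pieces are convex, so all our cells are pieces of $\psi$. $\square$

## 4. MARKETS WITH A FIXED NUMBER OF SECURITIES

We now show that no question is substantially harder than those of Section 3. The argument passes to lower-dimensional sections, so we work with arbitrary families.

LEMMA 4.1. *Suppose that an affine subspace $E$ of positive dimension meets the interiors of a fraction $\alpha>0$ of the cells of $\mathcal K$. Their intersections with $E$ form a family $\mathcal K_E$ in $E$, and $I(\mathcal K)\ge\alpha I(\mathcal K_E)$.*

PROOF. The relative interior of $K\cap E$ is $(\operatorname{int}K)\cap E$, which gives the first claim.

Let $f$ attain $I(\mathcal K_E)$, and let $\pi$ be the orthogonal projection onto $E$. The function $f(\pi x)+\lambda\|x-\pi x\|^2$ is strictly convex for $\lambda>0$. As $\lambda\to\infty$, its minimizer on each of these cells tends to the minimizer of $f$ on $K\cap E$, by compactness. For large $\lambda$ it therefore distinguishes all cells that $f$ distinguishes. Conditioning on whether $E$ meets the interior of $K$ gives the bound. $\square$

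Let $\Phi(h)=2h\,4^h$, and write $\Phi^{(j)}$ for its $j$-fold iterate.

THEOREM 4.2. *If a family of $m$ cells in $\mathbb R^d$ has $I\le h$, where $h>0$, then*
$$mh\le\Phi^{(\lceil d/2\rceil)}(h).\tag{5}$$
*In particular, for fixed $d$ every such family has $I\ge(\frac12-o(1))\log^{(\lceil d/2\rceil)}m$.*

PROOF. Choose $w$ so that $w\cdot x$ has a unique minimizer $a(K)$ and a unique maximizer $b(K)$ on every cell. Since the cells are polytopes, these are the closing prices for $f(x)=\pm w\cdot x+\gamma\|x\|^2$ when $\gamma>0$ is small. The pair $(a(K),b(K))$ thus has entropy at most $2h$, and takes some value $(a,b)$ with probability at least $4^{-h}$. So at least $m4^{-h}$ cells contain the nondegenerate segment $[a,b]$.

If $d\le2$, at most two cells can share a segment. Then $m\le2\cdot4^h$, which is Eq. (5).

If $d\ge3$, let $c$ be the midpoint of the segment and $W$ the hyperplane through $c$ orthogonal to it. Each cell containing $[a,b]$ has points on both sides of $W$, so it has an interior point $p_K\in W\setminus\{c\}$. Choose a direction $v$ parallel to $W$ such that $v\cdot(p_K-c)>0$ for at least half of these cells.

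The segments $(c,p_K]$ lie in the interiors of their cells. Hence for small $\eta>0$ the $(d-2)$-dimensional subspace
$$E=\{x\in W:v\cdot(x-c)=\eta\}$$
meets the interiors of a fraction $\alpha\ge4^{-h}/2=h/\Phi(h)$ of all cells. Lemma 4.1 gives $I(\mathcal K_E)\le\Phi(h)$. By induction,
$$mh\le\alpha m\,\Phi(h)\le\Phi^{(\lceil d/2\rceil-1)}(\Phi(h)).$$

For the last claim, take $h=\max(I,1)$ and use $\Phi^{-1}(x)=(\frac12-o(1))\log x$. $\square$

The two proofs explain the exponent $\lceil d/2\rceil$. Low entropy forces many cells to share a segment, and passing across a shared segment uses two dimensions. Each needle screen spends exactly those two dimensions to gain one logarithm.

## 5. MARKETS WITH ANY NUMBER OF SECURITIES

### 5.1. Main result

Theorem 4.2 says little once $d$ is much larger than $\log^*m$. One might therefore expect a constant bound on the information in high dimension. This does not happen.

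THEOREM 5.1. *Every family of $m\ge2$ cells, in any dimension, has $I\ge\frac12\log\log^*m-O(1)$, with an absolute constant.*

PROOF. Assume that $m$ is large, put $n=\lfloor\frac12\log^*m\rfloor$, and suppose that $I<\frac12\log(n/6)$. The Splitting Lemma below gives an affine subspace $E$ of dimension less than $n$ that meets the interiors of at least $m/n$ cells. Its dimension is positive, since $m/n\ge2$.

Lemma 4.1 gives $I(\mathcal K_E)\le n^2$, so Eq. (5) gives $m\le\Phi^{(\lfloor n/2\rfloor)}(n^2)$. Since $\Phi(h)\le2^{2^h}$ for $h\ge4$, we obtain $\log^*m\le n+\log^*(n^2)$. For large $m$ this contradicts $\log^*m\ge2n$. $\square$

### 5.2. Splitting Lemma

We first give a way to build a market from an ordering of cells.

LEMMA 5.2. *Let $\mathcal G_1,\dots,\mathcal G_N$ be disjoint nonempty groups of cells, with a point $p_K$ chosen in each of their cells. Let $Q_j$ be the convex hull of the points chosen in the first $j$ groups. If $Q_j$ misses every cell of every later group, then some strictly convex $f$ gives different closing prices to cells in different groups.*

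PROOF. Take $f(x)=\|x\|^2+\sum_{j<N}\lambda_j\operatorname{dist}(x,Q_j)$. For $K\in\mathcal G_j$, the value $f(p_K)$ depends only on $\lambda_1,\dots,\lambda_{j-1}$. Choose the positive weights in order, so that $\lambda_j\operatorname{dist}(K',Q_j)>f(p_K)$ for all $K\in\mathcal G_j$ and all $K'$ in later groups. Then $\min_{K'}f>\min_Kf$, so the minimizers differ. $\square$

LEMMA 5.3 (SPLITTING LEMMA). *For every family of $m$ cells and every integer $n\ge6$, at least one of the following holds:*

(1) *an affine subspace of dimension less than $n$ meets the interiors of at least $m/n$ cells;*

(2) $I\ge\frac12\log(n/6)$.

PROOF. Assume that (1) fails, and put $B=m/n$. Let $\hat K\subset\mathbb R^{d+1}$ be the polyhedral cone generated by $K\times\{1\}$. We split the cells into classes, refine the classes into small groups, and then separate all the groups with one market.

*Classes.* Start with a single class and the subspace $A_0=\{0\}$. At step $j$, look for a class and a vector $y_j$ such that the test
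$$y_j\in\hat K+A_{j-1}$$
succeeds for at least $B$ cells of the class and fails for at least $B$. If they exist, replace the class by its successful part followed by its unsuccessful part, and set $A_j=A_{j-1}+\mathbb Ry_j$.

Every class has at least $B$ cells, so the process stops after $T<n$ steps. Write $A=A_T$ and $\bar K=\hat K+A$. All these cones are polyhedral and hence closed.

*Groups.* Consider a final class with at least $3B$ cells. Since no further split exists, every vector is either *rare*, lying in fewer than $B$ of the class's cones $\bar K$, or *common*, lying outside fewer than $B$ of them. The sum of two common vectors lies in more than $B$ cones, so it is common. Thus the common vectors form a convex cone $F$, which contains $A$.

Suppose that $F$ has nonempty interior. Choose $y\in F$ off the boundaries of all the cones $\bar K$. Then $y\in\operatorname{int}\bar K=(\operatorname{int}\hat K)+A$ for at least $B$ cells. The subspace $A+\mathbb Ry$ meets the interiors of their cones $\hat K$. Its slice at last coordinate $1$ has dimension at most $T$ and satisfies (1), contrary to our assumption.

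Hence $F$ lies in a hyperplane $w\cdot x=0$. The cones $\bar K$ are full-dimensional, so after a choice of sign at least half of them meet $W=\{x:w\cdot x=1\}$. Discard the other cells of the class.

For each retained cell, let $x_K$ be the point of $\bar K\cap W$ nearest the origin. Group the cells by $x_K$. These vectors are rare, so each group has fewer than $B$ cells. Order the groups by increasing $\|x_K\|$, breaking ties arbitrarily.

For a retained cell $K'$, the convex hull of the vectors of earlier groups in its class misses $\bar K'$. Indeed, this hull lies in $W$ and in the ball of radius $\|x_{K'}\|$ about the origin. The only point of $\bar K'\cap W$ in that ball is $x_{K'}$, which is an extreme point of the ball and differs from all earlier vectors.

So there is a linear function $g_{K'}$ that is nonpositive on $\bar K'$ and positive on all earlier vectors of the class. It vanishes on the subspace $A\subseteq\bar K'$. For each retained $K$, also choose $v_K\in\hat K\cap(x_K+A)$. This vector is nonzero because $x_K\notin A$.

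Each final class with fewer than $3B$ cells becomes a single group. For its cells take $g_K=0$ and any nonzero $v_K\in\hat K$. Order all groups first by class, and within a class as above.

*The market.* Let $Y(K)$ and $N(K)$ be the sets of steps at which the class of $K$ was split and its test succeeded or failed, respectively. For $j\in Y(K)$, choose $v_{K,j}\in\hat K\cap(y_j+A_{j-1})$. For $j\in N(K)$, choose a linear function $g_{K,j}$ that is nonpositive on $\hat K+A_{j-1}$ and has $g_{K,j}(y_j)=1$. It vanishes on $A_{j-1}$. For $\gamma>0$, put
$$\hat p_K=\sum_{j\in Y(K)}\gamma^jv_{K,j}+\gamma^{T+1}v_K,\qquad\Gamma_K=\sum_{j\in N(K)}\gamma^{-j}g_{K,j}+\gamma^{-T-1/2}g_K .$$
Then $\hat p_K$ is a positive multiple of $(p_K,1)$ for some $p_K\in K$, and $\Gamma_K\le0$ on $\hat K$.

Since $v_{K,i}\in A_i$, the value $g_{K',j}(v_{K,i})$ is $0$ for $i<j$. It is $1$ for $i=j$. Also $g_{K'}(v_{K,i})=0$. As $\gamma\to0$, therefore,
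$$\Gamma_{K'}(\hat p_K)=|Y(K)\cap N(K')|+\sqrt\gamma\,g_{K'}(v_K)+O(\gamma).$$

Suppose that the group of $K$ precedes that of $K'$. If their classes differ, the step that separated them belongs to $Y(K)\cap N(K')$. If their classes agree, then $g_{K'}(v_K)=g_{K'}(x_K)>0$. In both cases $\Gamma_{K'}(\hat p_K)>0$ for small $\gamma$, and one $\gamma$ serves all pairs.

The affine function $x\mapsto\Gamma_{K'}(x,1)$ thus separates $K'$ from the convex hull of the points $p_K$ of earlier groups. By Lemma 5.2, some market's closing price determines the group of every retained cell. At least $m/2$ cells are retained, and every group has fewer than $3B$ cells. Conditioning on whether the cell is retained gives
$$I\ge\tfrac12\log\frac{m/2}{3B}=\tfrac12\log(n/6).\qquad\square$$

## 6. CONCLUSIONS

We determined, up to constant factors, how much information a market can be guaranteed to obtain from one worst case trader who knows which of $m$ equally likely convex cells contains the truth. The answer is $\Theta_d(\log^{(\lceil d/2\rceil)}m)$ bits with $d$ securities, and $\Theta(\log\log^*m)$ bits when $d$ is unrestricted. General scoring rules do not improve either rate. Convexity determines where the trader moves the price, but it guarantees very little about what that price reveals.

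The hard questions have very thin cells, many of which share boundary points. Some sharing is necessary, since the closing price identifies the cell whenever the closed cells are disjoint. We leave open the worst case for weighted Voronoi diagrams under the uniform prior on all of their cells.

## REFERENCES

ABERNETHY, J., CHEN, Y., AND VAUGHAN, J. W. 2011. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*. 297–306.

AURENHAMMER, F. 1987. Power diagrams: Properties, algorithms and applications. *SIAM Journal on Computing 16*, 1, 78–96.

BAILIE, J. AND DERR, R. 2025. Property elicitation on imprecise probabilities. arXiv:2507.05857.

CHAMBERS, C. P. 2008. Proper scoring rules for general decision models. *Games and Economic Behavior 63*, 1, 32–40.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. n.d. Prediction markets with budget constraints and set theoretic beliefs. Manuscript.

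DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. 2015. Budget constraints in prediction markets. In *UAI*. arXiv:1510.02045.

GRELIER, N., ILCHI, S. G., MILTZOW, T., AND SMORODINSKY, S. 2021. On the VC-dimension of half-spaces with respect to convex sets. *Discrete Mathematics and Theoretical Computer Science 23*.

GRÜNWALD, P. D. AND DAWID, A. P. 2004. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics 32*, 4, 1367–1433.

LAMBERT, N. S. AND SHOHAM, Y. 2009. Eliciting truthful answers to multiple-choice questions. In *ACM Conference on Electronic Commerce*. 109–118.

RIVEST, R. L. 1987. Learning decision lists. *Machine Learning 2*, 3, 229–246.

SEIDENFELD, T., SCHERVISH, M. J., AND KADANE, J. B. 2012. Forecasting with imprecise probabilities. *International Journal of Approximate Reasoning 53*, 8, 1248–1261.

SINGH, A., CHAU, S. L., AND MUANDET, K. 2025. Truthful elicitation of imprecise forecasts. arXiv:2503.16395.

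ZIEGLER, G. M. 1995. *Lectures on Polytopes*. Springer.
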